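# A Short Proof That Multi-Carrier Lane Covering Is NP-Hard

Claude

*Autonomous unpublished manuscript*

Truckload carriers that pool their lanes must decide who serves each lane and how the empty trucks are repositioned. Özener, Ergun, and Savelsbergh state that this problem is NP-hard for three or more carriers with non-identical cost structures. Their reduction uses one carrier for each variable of a 3-SAT formula. We give a shorter reduction, from exact cover, in which no two lanes meet and two carriers do all the work. It proves strong NP-hardness for every fixed number of at least two carriers with non-identical cost structures, even when costs are positive, symmetric, and satisfy the triangle inequality.

**Key words:** carrier collaboration, lane covering problem, computational complexity, exact cover.

---

## 1. Introduction

A truck that has delivered a load must often drive empty to its next pickup. Carriers can avoid some of this travel by trading shipment requests, called lanes. The most they can save together is determined by the Multi-Carrier Lane Covering Problem (MCLCP) of Özener et al. (2011). Theorem 1 of that paper says that MCLCP is NP-hard for three or more carriers whose cost structures differ.

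The original proof threads two paths for each variable of a 3-SAT formula through a common path of clauses, and closes them with two further arcs. Because the paths intersect, trucks must be kept from switching between them. This is done by giving each variable its own carrier, with infinite costs outside its own network. The number of carriers therefore grows with the formula.

We use lanes that have no endpoints in common, so there are no intersections to control. One carrier selects sets, and a second absorbs all but one of the occurrences of each element. The proof needs only a bound on the cost per lane and one count, and the only outside fact it uses is that exact cover is NP-complete. It gives the theorem for every fixed number of three or more carriers, and also for two, the case that arises in bilateral lane exchanges.

Section 2 shows the idea on a small instance. Section 3 discusses earlier work and the sources of our techniques. Section 4 defines the problem and states the theorem, which is proved in the appendix.

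## 2. Exact Covers - An Example

Suppose that we want to cover each of the elements $1,\dots,6$ exactly once using some of the sets $S_1=\{1,2,3\}$, $S_2=\{3,4,5\}$, and $S_3=\{4,5,6\}$. Create a lane ($\bullet$) for each occurrence of an element in a set. Give each element one spare lane ($\circ$) for every occurrence after its first.

| | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $S_1$ | $\bullet$ | $\bullet$ | $\bullet$ | | | |
| $S_2$ | | | $\bullet$ | $\bullet$ | $\bullet$ | |
| $S_3$ | | | | $\bullet$ | $\bullet$ | $\bullet$ |
| spare | | | $\circ$ | $\circ$ | $\circ$ | |

Carrier 1 can reposition cheaply only by going around the row of a set in a fixed order, so it takes whole sets. Carrier 2 can reposition cheaply only between a $\bullet$ and a $\circ$ in the same column. In serving the spare lanes, it therefore leaves exactly one $\bullet$ in each column. Thus, if all repositioning is cheap, the sets taken by Carrier 1 form an exact cover. Here they are $S_1$ and $S_3$.

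## 3. Literature Review

Two lines of research are relevant: lane covering and hardness proofs for multicommodity problems.

Ergun et al. (2007b) solve the single-carrier lane covering problem in polynomial time. Ergun et al. (2007a) show that side constraints, such as dispatch windows, make it NP-hard. The closest work is that of Özener et al. (2011). Besides the theorem considered here, they observe that MCLCP is polynomially solvable when the carriers have identical cost structures and no lanes are reserved for particular carriers. We know of no other proof of their hardness theorem and no earlier hardness result for MCLCP with two carriers.

Even et al. (1976) prove that integral two-commodity flow is NP-complete by letting one commodity choose a truth assignment and the other check it. Our two carriers divide the work in the same way. Bertossi et al. (1987) prove NP-hardness of a related multicommodity matching problem from vehicle scheduling. Our proof does not invoke either result, but it does borrow two standard devices. Joining $d$ objects to $d-1$ fillers, so that exactly one object is left over, is the gadget that Tutte (1954) uses to reduce factors to matchings. Encoding permitted moves by costs 1 and 2 is familiar from the reduction of Hamiltonian circuit to the traveling salesman problem (Garey and Johnson 1979).

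## 4. The Multi-Carrier Lane Covering Problem

We use the model of Özener et al. (2011). An instance has a complete directed graph $(N,A)$, a lane set $L\subseteq A$, and a carrier set $K$. On arc $(i,j)$, Carrier $k$ pays $c^k_{ij}=c^k_{ji}$ for a loaded move and $\theta^k c^k_{ij}$ for an empty move, where $0<\theta^k\le 1$. Lane $(i,j)$ has $r_{ij}$ truckloads open to all carriers and $I^k_{ij}\ge 0$ truckloads reserved for Carrier $k$.

Let $x^k_{ij}$ and $z^k_{ij}$ count the loaded and empty moves of Carrier $k$ on $(i,j)$, with $x^k_{ij}=0$ for $(i,j)\notin L$. MCLCP is the integer program

$$
\begin{aligned}
\min\quad & \sum_{k\in K}\sum_{(i,j)\in A} c^k_{ij}\,\bigl(x^k_{ij}+\theta^k z^k_{ij}\bigr) && && (1)\\
\text{s.t.}\quad & \sum_{j\ne i}\bigl(x^k_{ij}+z^k_{ij}\bigr)=\sum_{j\ne i}\bigl(x^k_{ji}+z^k_{ji}\bigr) && \forall i\in N,\ k\in K && (2)\\
& \sum_{k\in K}x^k_{ij}\ge r_{ij}+\sum_{k\in K}I^k_{ij} && \forall (i,j)\in L && (3)\\
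& x^k_{ij}\ge I^k_{ij} && \forall (i,j)\in L,\ k\in K && (4)\\
& x^k_{ij},\,z^k_{ij}\in\mathbb Z_{\ge 0} && \forall (i,j)\in A,\ k\in K. && (5)
\end{aligned}
$$

In words, all loads are delivered, and each carrier leaves each node as often as it enters it.

**Theorem 1.** *For every fixed number $m\ge 2$ of carriers with pairwise different cost structures, MCLCP is strongly NP-hard. This holds even when costs are positive, symmetric, and satisfy the triangle inequality, every lane has one truckload, no truckload is reserved, and all $\theta^k$ equal an arbitrary fixed rational $\theta\in(0,1]$.*

The cases $m\ge 3$ give Theorem 1 of Özener et al. (2011). Unless P = NP, the bound $m\ge2$ cannot be lowered, because the single-carrier problem is polynomially solvable.

## Appendix. Complexity Proof

**Proof of Theorem 1.** Let $\mathcal F$ be a family of three-element subsets of a nonempty finite set $U$. It is NP-complete to decide whether $\mathcal F$ has an *exact cover*, that is, a subfamily that partitions $U$ (Garey and Johnson 1979, problem SP2). Let $d(e)$ be the number of sets containing $e\in U$. We may assume that every $d(e)\ge1$, since otherwise there is no cover.

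*Construction.* For each $e\in U$, create a *membership lane* $[S,e]$ for every $S\in\mathcal F$ containing $e$, and create $d(e)-1$ *spare lanes*. Each lane has one unreserved truckload and its own origin and destination. These $2|L|$ distinct nodes form $N$.

A *link* $\ell\to\ell'$ is an arc from the destination of lane $\ell$ to the origin of a different lane $\ell'$. We assign links to two of the carriers.

- Carrier 1 has the links $[S,e]\to[S,f]\to[S,g]\to[S,e]$ for each set $S=\{e,f,g\}$, listed in a fixed order.
- Carrier 2 has the links $\ell\to\ell'$ and $\ell'\to\ell$ whenever $\ell$ is a membership lane and $\ell'$ is a spare lane of the same element.

For $k=1,2$, let $c^k$ be 1 on the links of Carrier $k$ and their reverse arcs, and 2 on all other arcs. In particular, it is 2 on every lane. For $3\le k\le m$, let $c^k$ be $k$ on every arc. These cost structures are pairwise different, positive, and symmetric. Each is constant or takes values in $\{1,2\}$, so each satisfies the triangle inequality.

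We claim that a solution of cost at most $(2+\theta)|L|$ exists if and only if $\mathcal F$ has an exact cover.

*From a cover to a solution.* Carrier 1 drives the three-lane cycle of each set in the cover. For each element $e$, this leaves $d(e)-1$ membership lanes. Pair them with the $d(e)-1$ spare lanes of $e$, and let Carrier 2 drive each pair as a two-lane cycle. Every lane is driven loaded once, at cost 2, and is followed by an empty move on a link, at cost $\theta$. The total is $(2+\theta)|L|$.

*From a solution to a cover.* No lane starts at a destination. By (2), we can therefore match each loaded move with a distinct empty move of the same carrier out of its destination. Such a pair costs at least $2+\theta$, with equality only if the empty move is on a link of that carrier. All moves have positive cost. Hence, in a solution of cost at most $(2+\theta)|L|$, each lane is served exactly once and is followed by a link of its carrier, and there are no other moves. Applying (2) at the origins shows that each lane is also preceded by exactly one link, driven by the same carrier. The lanes thus split into cycles, each following the links of a single carrier.

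Each cycle of Carrier 1 consists of the three membership lanes of one set. Call these sets *chosen*. Carrier 2 serves all other lanes, including every spare lane. Each of its cycles alternates between spare and membership lanes of one element, so it serves exactly $d(e)-1$ membership lanes of each $e$. Exactly one is left to Carrier 1, which means that $e$ lies in exactly one chosen set. The chosen sets form an exact cover.

The construction takes polynomial time and uses only numbers bounded by a constant, so MCLCP is strongly NP-hard under the stated restrictions. □
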